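# Minimally Non-Ideal Matrices of Every Thin Type

Claude

*Autonomous unpublished manuscript*

## Abstract

A $0$–$1$ matrix $M$ is minimally non-ideal (mni) if the system $Mx\ge \mathbf 1$, $x\ge \mathbf 0$ defines a non-integral polyhedron, while every proper minor of $M$ defines an integral one. Its core consists of the rows with the fewest 1's. Let $r,s\ge2$ and $n=rs-1$. We show that

(1) the $n\times n$ circulant with $r$ consecutive 1's in each row is the core of an mni matrix, and

(2) if $r,s\ge 3$, then at least $2^{\lfloor \max\{r,s\}/3\rfloor}/(4n)$ non-isomorphic $n\times n$ matrices with $r$ 1's in each row and column are cores.

Thus every fixed $r\ge3$ admits exponentially many cores, whereas $r=2$ admits only odd cycles. We also show that recognizing mni matrices is co-*NP*-complete, even when the rows with the fewest 1's form an odd cycle.

**Key words:** linear system, ideal matrix, Lehman matrix, total dual integrality, NP-hardness.

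## 1 Introduction

One way to understand an integrality property is to list the minimal systems that lack it. For packing systems the strong perfect graph theorem [3] gives such a list: odd holes and their complements. This paper concerns the corresponding list for covering systems.

A *clutter* $\mathcal C$ on a finite set $V$ is a family of subsets of $V$, none containing another. We identify it with its incidence matrix, and write $x(S)=\sum_{v\in S}x_v$. The clutter is *ideal* if
$$Q(\mathcal C)=\{x\ge \mathbf 0 : x(R)\ge 1 \text{ for all } R\in\mathcal C\}$$
is integral. It is *Mengerian* if this system is totally dual integral (TDI). A *cover* is a set that meets every member, and the minimal covers form the *blocker*. The deletion $\mathcal C\setminus v$ consists of the members avoiding $v$, and the contraction $\mathcal C/v$ consists of the minimal sets of the form $R-\{v\}$ with $R\in\mathcal C$. Repeating these operations gives the *minors*.

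Mengerian clutters are ideal [9], both properties pass to minors [14], and the blocker of an ideal clutter is ideal [10]. Taking blockers interchanges deletion and contraction; see [4] for these facts. A non-ideal clutter whose proper minors are all ideal is *minimally non-ideal* (mni). The matrix of its members of minimum size is its *core*.

Ding, Feng, and Zang [8] proved that recognizing ideal matrices is co-*NP*-complete, even with two 1's in each column. They also showed that every non-ideal matrix of this kind has an odd cycle as a minor. So in their instances the obstruction is hard to locate, but its shape is as simple as possible. Their theorem leaves room for a short list of obstructions in general, and two questions remain.

**Problem 1.1** *For $r\ge3$, which cores have $r$ 1's in each column, and how many are there?*

**Problem 1.2** *Given a $0$–$1$ matrix, is it mni?*

The basic restriction on cores is due to Lehman [11]; see also [2, 4]. A *degenerate projective plane* is a clutter of the form $\{\{1,2\},\ldots,\{1,n\},\{2,\ldots,n\}\}$ with $n\ge3$. These clutters are mni. We write $J$ for the all-one matrix and $I$ for the identity.

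**Theorem 1.3** (Lehman) *Let $\mathcal C$ be an mni clutter on $n$ elements, other than a degenerate projective plane. Then $\mathcal C$ has exactly $n$ members of minimum size $r\ge2$ and exactly $n$ covers of minimum size $s\ge 2$. Their incidence matrices $A$ and $B$ have constant column sums and can be ordered so that $AB^T=J+dI$, where $d=rs-n\ge1$.*

We call $(n,r,s)$ the *type* of $\mathcal C$ and of its core, and call the type *thin* if $d=1$. Odd cycles have $r=2$, and their blockers have $s=2$. Let $C_n^r$ be the $n\times n$ circulant with $r$ consecutive 1's in each row. Cornuéjols and Novick [7] proved that only finitely many $C_n^r$ with $r\ge3$ are mni, and proposed the following counterpart of the strong perfect graph theorem.

**Conjecture 1.4** *Every mni clutter with sufficiently many elements is a degenerate projective plane, or has the core of an odd cycle or of the blocker of an odd cycle.*

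Wang [15] refuted this with a family of square mni matrices in which $r$ grows with the order. Further mni matrices, small or obtained by adding rows to known ones, appear in [1, 7, 12]. Many solutions of the equation $AB^T=J+I$ are constructed in [6, 13], but such a solution need not be a core, and Mayhew, Pivotto, and Royle [13] stress the difficulty of finding the missing rows. To our knowledge, for each fixed $r\ge3$ only finitely many cores were known.

Our main result shows that Conjecture 1.4 fails for every fixed $r\ge3$, and by an exponential margin.

**Theorem 1.5** *Let $r,s\ge2$ and $n=rs-1$. Then*

*(1) $C_n^r$ is the core of an mni matrix with at most $2r-1$ 1's in each row; in particular, every thin type occurs;*

*(2) if $r,s\ge3$, there are at least $2^{\lfloor\max\{r,s\}/3\rfloor}/(4n)$ pairwise non-isomorphic cores of type $(n,r,s)$.*

Here isomorphism means permuting rows and columns. The missing rows come from a single rule. We fix one column $p$, and add the minimal sets that contain $p$ and meet every row of $B$.

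We also settle the complexity of Problem 1.2.

**Theorem 1.6** *It is co-NP-complete to decide whether a $0$–$1$ matrix is mni. It is co-NP-hard to decide whether it is non-Mengerian with all proper minors Mengerian. Both statements hold even when the rows with the fewest 1's form an odd cycle through all the columns.*

These results have limits. Theorem 1.5 does not characterize the cores, and it says nothing about types with $d\ge2$. We do not know whether Theorem 1.6 holds for cores with a fixed $r\ge3$.

Section 2 describes the matrices and proves that two of their minors are ideal. Section 3 proves that they are mni, and derives Theorem 1.5. Section 4 proves Theorem 1.6. Section 5 shows that the matrices in Theorem 1.5(1) are also excluded minors for total dual integrality.

## 2 Construction

Fix $r,s\ge2$, and put $n=rs-1$ and $V=\{0,\ldots,n-1\}$. Elements and subscripts are reduced modulo $n$, while the sign $\equiv$ always means congruence modulo $r$. We write $[i,j]=\{i,i+1,\ldots,j\}$, and $e_v$ denotes a unit vector. For $i\in V$, let
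$$R_i^0=[i,i+r-1],\qquad B_i^0=\{i-jr : 0\le j\le s-1\}.$$
Equivalently,
$$B_i^0=\{v\in V: v\le i,\ v\equiv i\}\cup\{v\in V: v\ge i+r-1,\ v\equiv i-1\}.$$
The numbers $a+jr$ with $0\le a<r$ and $0\le j<s$ take each of the values $0,\ldots,n$ once. Hence $|R_i^0\cap B_k^0|$ is $2$ if $i=k$ and $1$ otherwise. The incidence vectors $b_i^0$ of the sets $B_i^0$ satisfy
$$b^0_{i+r}-b^0_i=e_{i+r}-e_{i+r-1}. \tag{2.1}$$
Also, $B_k^0$ contains both or neither of $v$ and $v+r$, unless $k=v$ or $k=v+1$.

We now modify these sets locally. The modification belongs to the same circle of ideas as the rank-one changes of circulants in [6] and the ladder insertions in [13].

Call $G\subseteq V$ *admissible* if it is empty, or if $r\ge3$ and $G=\{jr+\kappa: j\in N\}$, where $1\le\kappa\le r-2$, $N\subseteq[2,s-4]$, and any two members of $N$ differ by at least three. The elements of $G$ are *twists*. For each twist $g$, put
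$$R_{g-r+1}=[g-r+1,g-1]\cup\{g+r\},\qquad R_{g+r}=\{g\}\cup[g+r+1,g+2r-1],$$
$$b_g=b^0_{g+1}+d_g,\qquad b_{g+1}=b^0_g-d_g,\qquad\text{where } d_g=e_g-e_{g+1}+e_{g+r-1}-e_{g+r}.$$
In all other cases put $R_i=R_i^0$ and $b_i=b_i^0$. Each $b_i$ is the incidence vector of a set $B_i$ of size $s$. Every element lies in $r$ of the sets $R_i$ and in $s$ of the sets $B_i$. Let $A$ and $B$ be the matrices whose rows are the $R_i$ and the $B_i$.

**Lemma 2.1** *For every admissible $G$, we have $AB^T=J+I$. In particular, $A$ and $B$ are nonsingular.*

**Proof.** If $k$ is not of the form $g$ or $g+1$ for a twist $g$, then $b_k$ has equal entries at $g$ and $g+r$ for every twist. So $b_k(R_i)=b_k^0(R_i^0)$ for all $i$.

Now fix a twist $g$. The values on $R_i$ are as follows.

| $i$ | $g-r+1$ | $g$ | $g+1$ | $g+r$ | other |
|---|---|---|---|---|---|
| $b^0_g(R_i)$ | 0 | 2 | 1 | 2 | 1 |
| $b^0_{g+1}(R_i)$ | 2 | 1 | 2 | 0 | 1 |
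| $d_g(R_i)$ | $-1$ | 1 | $-1$ | 1 | 0 |

This gives the required values for $b_g$ and $b_{g+1}$. ∎

When one twist $g$ is under discussion, we use *local labels*, obtained by subtracting $g$ from all elements and subscripts. In local labels, (2.1) gives
$$b_1-b_{-r}=e_1+e_r-e_{-1}-e_{r-1}, \tag{2.2}$$
$$b_r-b_1=e_0-e_1, \tag{2.3}$$
$$b_0-b_{1-r}=e_{r-1}-e_r, \tag{2.4}$$
$$b_{r+1}-b_0=e_1+e_{r+1}-e_0-e_{r-1}. \tag{2.5}$$

Let $p$ denote the element $0$ of $V$, and put $K=\{i\in V: i\not\equiv0\}$. The sets $R_i$ and $B_i$ that avoid $p$ form two clutters on $V-\{p\}$:
$$\mathcal A=\{R_i:1\le i\le n-r\},\qquad \mathcal B=\{B_i:i\in K\}.$$
Define $\mathcal C=\mathcal C(r,s,G)$ to be the clutter of minimal sets in
$$\mathcal A\ \cup\ \{T\cup\{p\}: T\subseteq V-\{p\}\text{ is a cover of }\mathcal B\}. \tag{2.6}$$

**Lemma 2.2** *Every $B_i$ is a cover of $\mathcal C$. The members of $\mathcal C$ of minimum size are exactly the sets $R_i$, and $\frac1r\mathbf 1$ is a vertex of $Q(\mathcal C)$.*

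**Proof.** By Lemma 2.1, every $R_i$ belongs to (2.6), and every set $R$ in (2.6) meets every $B_i$. Thus
$$s|R|=\sum_i|R\cap B_i|\ge n,$$
and so $|R|\ge r$. If $|R|=r$, the sum is $n+1$. Then $R$ meets one set $B_i$ twice and all the others once. As $B$ is nonsingular, $R=R_i$. Finally, $\frac1r\mathbf 1$ is feasible and is the unique solution of $Ax=\mathbf 1$. ∎

The next two lemmas show that $\mathcal A$ and $\mathcal B$ are ideal. Without twists, both are interval matrices, and the lemmas are standard.

**Lemma 2.3** *Let $c$ be a positive integer, and let $z$ be a nonnegative integral vector on $V-\{p\}$ with $z(R)\ge c$ for all $R\in\mathcal A$. Then there are $c$ covers of $\mathcal A$ whose incidence vectors have sum at most $z$.*

**Proof.** Replace each element $v$ by $z_v$ tokens, and arrange all tokens on a line in increasing order of $v$. It suffices to color the tokens with $c$ colors so that every member of $\mathcal A$ receives all colors.

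The *block* of a twist $g$ consists of the tokens of $[g,g+r]$. Its size $m$ is at least $z(R_g)\ge c$. Number its tokens $1,2,\ldots$ from the left, and also $1',2',\ldots$ from the right.

Color the tokens from left to right, repeating the $c$ colors periodically, until token $c$ of a block is reached. For $j\le\min\{c,m-c\}$, give token $j'$ the color of token $j$. Color any remaining tokens of the block arbitrarily. The last $c$ tokens of the block now have distinct colors. Continue periodically from these $c$ tokens, and treat later blocks in the same way.

The coloring is periodic on each *stretch* that runs from the last $c$ tokens of one block through the first $c$ tokens of the next. It is also periodic on the corresponding initial and final stretches. Suppose $R_i$ is an interval and $g<i\le g'$ for consecutive twists $g,g'$. Its tokens form a segment of length at least $c$, which ends no earlier than the block of $g$ and starts no later than the block of $g'$. So it contains $c$ consecutive tokens of the stretch between these blocks. The initial and final stretches are treated likewise.

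Next consider $R_{g-r+1}$, and put $a=z([g-r+1,g-1])$. We may assume that $a<c$. The colors missing from these $a$ tokens are those of tokens $1,\ldots,c-a$ of the block of $g$. We have
$$c-a\le z_{g+r}=m-z(R_g)\le m-c.$$
So tokens $1',\ldots,(c-a)'$ belong to the element $g+r$ and carry the missing colors. The argument for $R_{g+r}$ is symmetric. ∎

**Lemma 2.4** *If $G=\emptyset$ or $\kappa=1$, then $\mathcal B$ is ideal.*

**Proof.** Call $\{v\in V-\{p\}:v\equiv t\}$ *track $t$*. Order $V-\{p\}$ by listing tracks $0,1,\ldots,r-1$ in turn, each in increasing order, and denote this order by $\prec$. Every $B_i^0$ with $i\in K$ is an interval of $\prec$. This proves the lemma for $G=\emptyset$, so assume that $r\ge3$ and $\kappa=1$.

For each twist $g$, put
$$B_g^-=B_g-\{g+r-1\},\qquad B_{g+1}^-=B_{g+1}-\{g+1\}.$$
Let $\mathcal B^-$ be obtained from $\mathcal B$ by making these replacements. If we interchange the neighbors $g$ and $g+r$ in $\prec$ for every twist, all members of $\mathcal B^-$ become intervals. So $Q(\mathcal B^-)$ is an integral polyhedron contained in $Q(\mathcal B)$.

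Let $y$ be a vertex of $Q(\mathcal B)$. If $y\in Q(\mathcal B^-)$, then $y$ is a vertex of $Q(\mathcal B^-)$ and we are done. Otherwise, let $g$ be the largest twist with $y(B_g^-)<1$ or $y(B_{g+1}^-)<1$. Call $B_i$ *tight* if $y(B_i)=1$.

(1) There is an index $h\in\{g-1,g,g+1,g+r-1\}$ such that $y$ is positive on the three elements of $R_h$ in tracks $0,1,2$, and either $h\notin K$ or $B_h$ is not tight.

Use local labels. Suppose first that $y(B_0^-)<1$. Comparing $B_0^-$ with $B_0$, $B_{1-r}$ and $B_{r+1}$, by (2.4) and (2.5), gives
$$y_{r-1}>0,\qquad y_r>0,\qquad y_1+y_{r+1}>y_0.$$
If $y_{r+1}>0$, take $h=r-1$. Otherwise $y_1>y_0$, so $B_1$ is not tight by (2.3), and we take $h=1$.

Suppose next that $y(B_1^-)<1$. Comparing $B_1^-$ with $B_1$, $B_r$ and $B_{-r}$, by (2.3) and (2.2), gives
$$y_1>0,\qquad y_0>0,\qquad y_{-1}+y_{r-1}>y_r.$$
If $y_{-1}>0$, take $h=-1$. Otherwise $y_{r-1}>y_r$, so $B_0$ is not tight by (2.4), and we take $h=0$. This proves (1).

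Return to the original labels. Let $S$ be the set of three elements in (1), and let $q$ be the one in track $2$. Then $q\in\{g+1,g+r+1\}$. Represent the elements $v$, in the order $\prec$, by consecutive half-open segments of length $y_v$ on the real line. Choose a point $\xi$ in the segment of $q$. Let $T$ consist of $S$ and all elements whose segments contain one of $\xi,\xi+1,\xi+2,\ldots$.

(2) $T$ is a cover of $\mathcal B$, and it meets each tight member exactly once.

A member not contained in tracks $0,1,2$ is an interval of $\prec$ that avoids tracks $0,1$ and ends after $q$. Its total length is at least one. So it contains one of the chosen points, and exactly one if it is tight.

A member contained in tracks $0,1,2$ meets $S$, by Lemma 2.1. If it is tight, it meets $S$ exactly once, by (1). Suppose that a tight member $B_i$ of this kind also contains an element $v\in T-S$. Then $v$ follows $q$ in track $2$.

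Unless $i=g'+1$ for a twist $g'$, the set $B_i$ meets track $2$ in an initial segment. It then contains the points $\xi$ and $\xi+1$, and is not tight. If $i=g'+1$, then $v=g'+1$, and so $g'>g$. But $y(B^-_{g'+1})=1-y_v<1$, contrary to the choice of $g$. This proves (2).

Since $y$ is positive on $T$, the incidence vector of $T$ satisfies with equality every constraint that is tight at $y$. It therefore equals $y$. ∎

## 3 Minimality

Throughout this section, $G=\emptyset$ or $\kappa=1$. Our plan is to subtract members of $\mathcal B$ from a point of $Q(\mathcal C)$, and to decompose the remainder by Lemma 2.3. The remainder may put too little weight on some members of $\mathcal A$. The following lemma shows that this defect can be repaired, unless the vector $\mathbf 1$ can be subtracted instead.

**Lemma 3.1** *Let $w$ be a nonnegative integral vector on $V$, and let $k\ge w_p$ be an integer with $w(R_i)\ge k$ for all $i$. Suppose that $k-w_p$ members of $\mathcal B$ (repetition allowed) have incidence vectors with sum at most $w$. Then at least one of the following holds:*

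*(i) there are $k$ covers of $\mathcal C$ whose incidence vectors have sum at most $w$;*

*(ii) $w\ge\mathbf 1$, $k\ge r$, and $(w-\mathbf 1)(R)\ge k-r$ for all $R\in\mathcal C$.*

**Proof.** Put $c=w_p$ and $\sigma_i=w(R_i)-k$. A *selection* is a nonnegative integral vector $\lambda$, supported on $K$, such that
$$\sum_i\lambda_i=k-c\qquad\text{and}\qquad z:=w-\sum_i\lambda_ib_i\ge\mathbf 0.$$
Selections exist by hypothesis. For each of them $z_p=c$, and Lemma 2.1 gives
$$z(R_i)=c+\sigma_i-\lambda_i.$$
Call $i$ *deficient* if $z(R_i)<c$, that is, if $\lambda_i>\sigma_i$. A deficient index lies in $K$. It is at most $n-r$, because otherwise $p\in R_i$.

Suppose some selection has no deficient index. Take its $k-c$ members of $\mathcal B$. If $c>0$, also take the $c$ covers of $\mathcal A$ that Lemma 2.3 provides for $z$, each with $p$ added. These sets give (i).

So we may assume that the minimum $\Delta$ of $\sum_i(\lambda_i-\sigma_i)^+$ over all selections is positive. Then $c\ge1$. Let $\lambda^*$ attain the minimum, and put $\lambda_i^0=\min\{\lambda_i^*,\sigma_i\}$.

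(1) Every selection $\lambda\ge\lambda^0$ satisfies $(\lambda_i-\sigma_i)^+=\lambda_i-\lambda_i^0$ for all $i$.

Indeed, each left side is at most the corresponding right side, and the right sides sum to $\Delta$.

Let $\lambda\ge\lambda^0$ be a selection, let $X$ be a set of deficient indices, and let $Y\subseteq K-X$ have size $|X|$. We call $X\to Y$ a *move* if
$$\sum_{j\in Y}b_j-\sum_{i\in X}b_i\le z.$$
Decreasing $\lambda$ by one on $X$ and increasing it by one on $Y$ then gives another selection that is at least $\lambda^0$. By (1), each $j\in Y$ is deficient for the new selection, and $\sigma_j=\lambda_j^0$. Hence:

(2) If $X\to Y$ is a move, then every $j\in Y$ satisfies $j\le n-r$ and $z(R_j)\le c$.

The *class* of an index is its residue modulo $r$, except that the classes of $g$ and $g+1$ are interchanged for every twist $g$. Let $\mathcal L$ be the set of selections $\lambda\ge\lambda^0$ that have the same sum as $\lambda^*$ on each class. Choose $\lambda\in\mathcal L$ to maximize $\sum_i i\lambda_i$. Then $\lambda$ admits no *forward* move, meaning a move that preserves classes and increases the sum of the indices.

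Call $g-r$, $g-r+1$, $g$, $g+1$ and $g+r-1$ *exceptional*, for each twist $g$.

(3) If $i<n-r$ is deficient and not exceptional, then $i+1$ is deficient.

We have $R_{i+1}-R_i=\{i+r\}$. If $i+1$ is not deficient, then $z_{i+r}>0$. Neither $b_i$ nor $b_{i+r}$ has been modified, so $\{i\}\to\{i+r\}$ is a forward move by (2.1). This proves (3).

(4) For each twist $g$, none of $g-r$, $g$, $g+1$, $g+r-1$ is deficient.

Observe first that $g+r$ is not deficient. Otherwise, repeated use of (3) would make the next multiple of $r$ deficient. We now use local labels and treat the four indices from right to left.

*The index $r-1$.* Suppose it is deficient. Since $\{r-1\}\to\{2r-1\}$ is not a move, $z_{2r-1}=0$. So $z(R_{r-1})<z(R_r)$ gives
$$z_0>z_{r-1}+z_r.$$
Then $1$ is not deficient, for otherwise $\{1\}\to\{r\}$ would be a forward move by (2.3). Choose $h\ge2$ so that $h,\ldots,r-1$ are deficient and $h-1$ is not. Then $z_{h-1}>0$. By (2.1),
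$$\sum_{i=h}^{r-1}(b_{i-r}-b_i)=e_{h-1}-e_{r-1},$$
so $[h,r-1]\to[h-r,-1]$ is a move. However,
$$z(R_{-1})\ge z(R_1)+z_0-z_{r-1}-z_r>c,$$
contrary to (2). So $r-1$ is not deficient, and by (3) no index in $[2,r-1]$ is deficient.

*The index $1$.* Suppose it is deficient. By (2.3), $z_0=0$. Then $z(R_0)\le z(R_1)$, so $0$ is deficient too. Since $2$ is not deficient, $z_{r+1}>0$. The right sides of (2.3) and (2.5) sum to $e_{r+1}-e_{r-1}$. So $\{0,1\}\to\{r,r+1\}$ is a forward move, a contradiction.

*The index $0$.* Suppose it is deficient. Since $1$ is not, $z_r>z_0$. By (2.1) and (2.4),
$$b_{r-1}+b_{1-r}-b_{-1}-b_0=e_r-e_{r-2}.$$
If $-1$ were deficient, $\{-1,0\}\to\{r-1,1-r\}$ would be a forward move. So by (3), no index in $[2-r,-1]$ is deficient. By (2.4), $\{0\}\to\{1-r\}$ is a move. Hence (2) gives
$$c\ge z(R_{1-r})\ge z(R_{2-r})-z_0-z_1+z_r\ge c-z_0-z_1+z_r.$$
Thus $z_0<z_r\le z_0+z_1$, and $z_1>0$. Also $z(R_2)>z(R_0)$ gives $z_r+z_{r+1}>z_0+z_1$, so $z_{r+1}>0$. By (2.5), $\{0\}\to\{r+1\}$ is a forward move, a contradiction. So $0$ is not deficient, and by (3) no index in $[2-r,-1]$ is deficient.

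*The index $-r$.* Suppose it is deficient. Since $2-r$ is not, $z_0+z_1>0$. If $z_1>0$, put $j=1$ and $v=1$. Otherwise put $j=r$ and $v=0$. By (2.2) and (2.3),
$$b_j-b_{-r}=e_v+e_r-e_{-1}-e_{r-1},\qquad z_v>0.$$
If $1-r$ is not deficient, then $z_r>0$ and $\{-r\}\to\{j\}$ is a forward move. If $1-r$ is deficient, then $\{-r,1-r\}\to\{j,0\}$ is a forward move by (2.4). This proves (4).

Return to the original labels. Since no multiple of $r$ is deficient, (3) and (4) give:

(5) Each deficient index $i$ of $\lambda$ either equals $g-r+1$ for a twist $g$, or satisfies $i>(s-2)r$ with all of $i,\ldots,n-r$ deficient.

The proof of (5) is valid for every admissible set, whatever the value of $\kappa$. We apply it to a mirror image. The map $v\mapsto-v$ fixes $p$ and turns the construction for $G$ into that for the admissible set $\{n-r-g:g\in G\}$. It takes $R_i$ to $R_{(s-1)r-i}$, and hence, by Lemma 2.1, takes $B_i$ to $B_{(s-1)r-i}$. On the indices $1,\ldots,n-r$, it reverses the order and negates the classes. On the other indices, all selections in $\mathcal L$ agree with $\lambda^0$, by (1).

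So if $\lambda'\in\mathcal L$ minimizes $\sum_i i\lambda_i'$, we obtain:

(6) Each deficient index $i$ of $\lambda'$ either equals $g+r$ for a twist $g$, or satisfies $i<r$ with all of $1,\ldots,i$ deficient.

Put $F=[(s-2)r+1,n-r]$, a set of $r-1$ indices.

(7) Every index in $F$ is deficient for $\lambda$, and $1$ is deficient for $\lambda'$.

By (1), the same classes contain deficient indices for $\lambda$ and for $\lambda'$. The indices $g-r+1$ have class $2$, and the indices $g+r$ have class $1$. By (6), class $1$ contains a deficient index for $\lambda'$, and hence also one for $\lambda$. By (5), all of $F$ is deficient for $\lambda$. So class $r-1$ contains a deficient index for $\lambda'$. This index is not of the form $g+r$, since twists require $r\ge3$. Now (6) shows that $1$ is deficient for $\lambda'$. This proves (7).

Let $W=\{0,r,\ldots,(s-2)r\}$. The vector $w-\sum_i\lambda_i^0b_i$ is at least $b_1$, by (1) and (7). So it is positive on $W-\{p\}\subseteq B_1$. By (5), no $B_i$ with $i$ deficient for $\lambda$ meets $W$. It follows from (1) that the remainder $z$ of $\lambda$ is positive on $W-\{p\}$. Also $z_p=c\ge1$.

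The sets $B_i$ with $i\in F$ partition $V-W$, and $\lambda_i\ge1$ on $F$. Hence $w\ge\mathbf 1$ and $k\ge r$. Moreover, $w-\mathbf 1$ dominates the sum of $(c-1)e_p$ and the incidence vectors of $k-c-(r-1)$ members of $\mathcal B$. Thus $(w-\mathbf 1)(T\cup\{p\})\ge k-r$ for every cover $T$ of $\mathcal B$. The same bound holds on the members of $\mathcal A$, which have size $r$. This gives (ii). ∎

**Theorem 3.2** *If $G=\emptyset$, or if $G$ is admissible with $\kappa=1$, then $\mathcal C(r,s,G)$ is mni with core $A$.*

**Proof.** In view of Lemma 2.2, it remains to show that the proper minors are ideal.

(1) The only fractional vertex of $Q(\mathcal C)$ is $\frac1r\mathbf 1$.

Let $x$ be a vertex. Then $x_p\le1$, and $x(T)\ge1-x_p$ for every cover $T$ of $\mathcal B$. By Lemma 2.4 and LP duality, there is a rational $\lambda\ge\mathbf 0$, supported on $K$, with $\sum_i\lambda_i=1-x_p$ and $\sum_i\lambda_ib_i\le x$. Choose $k>r$ so that $kx$ and $k\lambda$ are integral, and apply Lemma 3.1 to $w=kx$.

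In case (i), the vertex $x$ dominates an average of integral points of $Q(\mathcal C)$, so it is one of these points. In case (ii), $x$ is a proper convex combination of $\frac1r\mathbf 1$ and $(w-\mathbf 1)/(k-r)$. Both lie in $Q(\mathcal C)$, so $x=\frac1r\mathbf 1$. This proves (1).

Let $v\in V$. The polyhedron $Q(\mathcal C/v)$ is the face $x_v=0$ of $Q(\mathcal C)$, so it is integral by (1). The polyhedron $Q(\mathcal C\setminus v)$ is the projection of $Q(\mathcal C)$ along coordinate $v$. So each of its vertices is integral or equals $\frac1r\mathbf 1$. Only $n-r<n-1$ of its constraints are tight at $\frac1r\mathbf 1$, and therefore this point is not a vertex. ∎

**Proof of Theorem 1.5.** For the first statement, take $G=\emptyset$, so that $A=C_n^r$. Only the bound on the row sizes remains to be checked. Number the elements of $V-\{p\}$ by $1,\ldots,n-1$ in the order $\prec$. Then $\mathcal B$ consists of all intervals of length $s$. Let $t_1<\cdots<t_m$ be a minimal cover of $\mathcal B$, and put $t_0=0$ and $t_{m+1}=n$. Minimality gives $t_{j+1}-t_{j-1}>s$ for $1\le j\le m$. Since $n<rs$, we get $m\le2r-2$, as required.

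For the second statement, let $r,s\ge3$, and let $G$ range over all subsets of
$$\{(3j-1)r+1: 1\le j\le\lfloor s/3\rfloor-1\}.$$
By Theorem 3.2, each of these $2^{\lfloor s/3\rfloor-1}$ sets gives a core of type $(n,r,s)$.

(1) At most $2n$ of these sets give cores in the same isomorphism class.

Join two rows of $A$ if they share exactly $r-1$ elements. The resulting graph is the cycle $R_0R_1\cdots R_{n-1}R_0$ with two edges removed for each twist $g$, namely $R_{g-r+1}R_{g-r+2}$ and $R_{g+r-1}R_{g+r}$. If $|G|\le1$, it has at most two components, and there are at most $s$ such sets $G$.

If $|G|\ge2$, the graph has $2|G|$ components, all of them paths. The unions of their rows are alternately of the forms
$$[g-r+2,g+2r-2]\qquad\text{and}\qquad\{g\}\cup[g+r+1,g'-1]\cup\{g'+r\},$$
where $g'$ is the twist following $g$ cyclically. Two of these unions meet exactly when the paths are consecutive on the cycle. So the isomorphism class of $A$ determines the cyclic sequence of the path lengths, up to rotation and reflection. It therefore determines the set of removed edges up to the $2n$ symmetries of the cycle. That set determines $G$, which proves (1).

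We have obtained at least $2^{\lfloor s/3\rfloor}/(4n)$ non-isomorphic cores of type $(n,r,s)$. The blocker of each $\mathcal C(r,s,G)$ is mni, has type $(n,s,r)$, and has core $B$ by Theorem 1.3. Since $A$ and $B$ determine each other, these cores also fall into at least $2^{\lfloor s/3\rfloor}/(4n)$ isomorphism classes. Interchanging $r$ and $s$ completes the proof. ∎

## 4 Complexity

We turn to Problem 1.2. The reduction starts from the following result, which is established in the proofs of Theorems 1.5 and 3.1 of [8].

**Theorem 4.1** (Ding, Feng, and Zang) *From an instance of 3SAT one can construct, in polynomial time, a clutter with nonempty members that is Mengerian if the instance is unsatisfiable, and non-ideal if it is satisfiable.*

For a nonnegative integral weight $w$, a *packing* is a collection of members, with repetition allowed, that uses each element $v$ at most $w_v$ times. By [9], a family is Mengerian exactly when, for every such $w$, the maximum size of a packing equals the minimum weight of a cover. The next lemma is folklore.

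**Lemma 4.2** *Suppose two Mengerian families of nonempty sets have ground sets that share at most one element. Then their union is Mengerian.*

**Proof.** We may assume that they share an element $v$. Fix $w$. If $v$ is given weight $t$, the minimum weight of a cover of family $j$ has the form $\min\{\alpha_j,\beta_j+t\}$. Here $\beta_j\le\alpha_j\le\infty$, according as the cover uses or avoids $v$.

Split $w_v$ into $t_1=\min\{w_v,\alpha_1-\beta_1\}$ and $t_2=w_v-t_1$. Optimal packings of the two families for these weights have total size $\min\{\alpha_1+\alpha_2,\ \beta_1+\beta_2+w_v\}$. This is the minimum weight of a cover of the union. ∎

Let $\mathcal D$ be a clutter with nonempty members on $\{1,\ldots,m\}$. By adding unused elements, we may assume that $m\ge3$ is odd. Take a cycle $H$ of length $9m$, and mark every third vertex. Name the marked vertices, in cyclic order,
$$a_1,u_1,u_1',\ a_2,u_2,u_2',\ \ldots,\ a_m,u_m,u_m'.$$
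For $D\in\mathcal D$, put
$$\widehat D=\{a_1,\ldots,a_m\}\cup\{u_i,u_i':i\in D\}.$$
Let $\mathcal H$ be the clutter consisting of the edges of $H$ and the *long* members $\widehat D$.

Adding rows to an odd cycle goes back to Cornuéjols and Novick [7]. The shifting of dual weights in the next proof follows the proof of Theorem 2.3 in [8].

**Lemma 4.3** *If $\mathcal D$ is Mengerian, then every proper minor of $\mathcal H$ is Mengerian.*

**Proof.** Let $w$ be a nonnegative integral weight, except that one vertex $v$ has $w_v\in\{0,\infty\}$. These two values represent $\mathcal H\setminus v$ and $\mathcal H/v$. We must show that the program
$$\max\Big\{\sum_R y_R : \sum_{R\ni u}y_R\le w_u\text{ for all }u,\ y\ge\mathbf 0\Big\}$$
has an integral optimal solution.

Choose an optimal $y$ with the least total weight on long members. If this weight is zero, we may restrict the program to the edges of $H$. The condition on $w_v$ breaks the cycle, so the constraint matrix is then totally unimodular, and we are done.

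Otherwise, let $X$ be the union of the long members with positive weight. Let $H'$ be the subgraph of $H$ formed by the edges with positive weight.

(1) Each component of $H'$ is a path with at most one vertex in $X$.

If not, $H'$ contains an arc $P$ of $H$ that joins two consecutive vertices of $X$. Its ends lie in a common member $\widehat D$ of positive weight, and its length is $3$ or $9$. Decrease $y$ by a small $\varepsilon$ on $\widehat D$ and on the even-numbered edges of $P$. Increase it by $\varepsilon$ on the odd-numbered edges. Feasibility and the objective value are preserved, while the weight on long members drops. This proves (1).

The members $D$ with $\widehat D\subseteq X$ form a minor $\mathcal D'$ of $\mathcal D$. The family $\{\widehat D:D\in\mathcal D'\}$ is Mengerian. Indeed, give element $i$ the weight $\min\{w_{u_i},w_{u_i'}\}$. Both the packing number and the covering number of the family then equal the smaller of $\min_i w_{a_i}$ and the common value for $\mathcal D'$.

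By (1) and Lemma 4.2, this family remains Mengerian when the edges of $H'$ are added. The enlarged family contains the support of $y$, so it supplies an integral optimal solution. ∎

**Proof of Theorem 1.6.** Construct $\mathcal H$ from the clutter $\mathcal D$ of Theorem 4.1. Since $H$ is an odd cycle, $\frac12\mathbf 1$ is a vertex of $Q(\mathcal H)$. So $\mathcal H$ is neither ideal nor Mengerian.

If $\mathcal D$ is Mengerian, then Lemma 4.3 shows that every proper minor of $\mathcal H$ is Mengerian, and hence ideal. If $\mathcal D$ is not ideal, then $\mathcal H$ has a non-ideal proper minor. Indeed, $\mathcal D$ is obtained by deleting the unmarked vertices and contracting all $a_i$ and $u_i'$. This proves both hardness statements.

It remains to place the first problem in co-*NP*. By Theorem 1.3, an mni clutter is a degenerate projective plane, or its smallest members form a nonsingular square matrix with all row and column sums equal to some $r\ge2$. This condition can be tested in polynomial time, and every clutter that satisfies it is non-ideal. Such a clutter fails to be mni exactly when some $Q(\mathcal C\setminus v)$ or $Q(\mathcal C/v)$ has a fractional vertex. That vertex is a certificate of polynomial size. ∎

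## 5 Min-max relations

Ding, Feng, and Zang [8] studied two min-max relations, extending theorems of Kőnig and Gupta. They amount to the Mengerian property of a clutter and of its blocker. For our circulant examples, both relations fail only at the top level.

**Theorem 5.1** *For all $r,s\ge2$, every proper minor of $\mathcal C(r,s,\emptyset)$ and of its blocker is Mengerian.*

Cornuéjols, Guenin, and Margot [5] call a clutter *minimally non-packing* if the min-max relation with unit weights fails for it but holds for all its proper minors. They showed that an mni clutter with this property is a degenerate projective plane or has thin type. The clutter $\mathcal C(r,s,\emptyset)$ has no cover of size less than $s$, and has fewer than $s$ disjoint members. So Theorem 5.1 shows that every type allowed by their result occurs.

**Proof of Theorem 5.1.** Write $\mathcal C=\mathcal C(r,s,\emptyset)$. By (2.6), its blocker consists of the minimal sets among the members of $\mathcal B$ and the sets $T\cup\{p\}$, where $T$ is a cover of $\mathcal A$. Multiplication by $s$ modulo $n$ takes the sets $B_i$ to the intervals of length $s$. It takes the sets $R_i$ to the progressions with $r$ terms and difference $s$. So the blocker is isomorphic to $\mathcal C(s,r,\emptyset)$, and it suffices to treat the minors of the blocker.

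(1) Let $w$ be a nonnegative integral vector and $k$ a nonnegative integer with $w(R)\ge k$ for all $R\in\mathcal C$. If $w_v=0$ or $w_v>k$ for some $v$, then there are $k$ covers of $\mathcal C$ whose incidence vectors have sum at most $w$.

We use induction on $k$, the case $k=0$ being trivial. If $w_p\ge k$, apply Lemma 2.3 and add $p$ to each cover.

Otherwise, every cover of $\mathcal B$ has weight at least $k-w_p$. Since $\mathcal B$ is an interval matrix, it is Mengerian, and so Lemma 3.1 applies. In case (i) we are done. In case (ii), $w\ge\mathbf 1$, and so $w_v>k$.

Put $w'=w-\mathbf 1-e_v$. Then $w'_v>k-r$, and $w'(R)\ge k-r$ for all $R\in\mathcal C$. The induction hypothesis gives $k-r$ covers for $w'$. Since
$$\mathbf 1+e_v=b_{v-r+1}+\cdots+b_v,$$
we obtain $r$ further covers. This proves (1).

Given weights on $V-\{v\}$, extend them by $w_v=0$ or by a sufficiently large $w_v$. Apply (1) with $k=\min_{R\in\mathcal C}w(R)$. This gives the min-max relation for the deletion and for the contraction of $v$ in the blocker, and the theorem follows. ∎

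## References

[1] N.E. Aguilera, R.D. Katz, and P.B. Tolomei, Vertex adjacencies in the set covering polyhedron, *Discrete Appl. Math.* **218** (2017), 40-56.

[2] W.G. Bridges and H.J. Ryser, Combinatorial designs and related systems, *J. Algebra* **13** (1969), 432-446.

[3] M. Chudnovsky, N. Robertson, P.D. Seymour, and R. Thomas, The strong perfect graph theorem, *Ann. of Math.* (2) **164** (2006), 51-229.

[4] G. Cornuéjols, *Combinatorial Optimization: Packing and Covering*, SIAM, Philadelphia, 2001.

[5] G. Cornuéjols, B. Guenin, and F. Margot, The packing property, *Math. Program.* **89** (2000), 113-126.

[6] G. Cornuéjols, B. Guenin, and L. Tunçel, Lehman matrices, *J. Combin. Theory Ser. B* **99** (2009), 531-556.

[7] G. Cornuéjols and B. Novick, Ideal 0,1 matrices, *J. Combin. Theory Ser. B* **60** (1994), 145-157.

[8] G. Ding, L. Feng, and W. Zang, The complexity of recognizing linear systems with certain integrality properties, *Math. Program.* **114** (2008), 321-334.

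[9] J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Ann. Discrete Math.* **1** (1977), 185-204.

[10] A. Lehman, On the width-length inequality, *Math. Program.* **17** (1979), 403-417.

[11] A. Lehman, The width-length inequality and degenerate projective planes, in: *Polyhedral Combinatorics* (W. Cook and P.D. Seymour, eds.), DIMACS Series **1**, Amer. Math. Soc., 1990, pp. 101-105.

[12] C. Lütolf and F. Margot, A catalog of minimally nonideal matrices, *Math. Methods Oper. Res.* **47** (1998), 221-241.

[13] D. Mayhew, I. Pivotto, and G. Royle, Structure of cubic Lehman matrices, *Electron. J. Combin.* **26**(3) (2019), P3.54.

[14] P.D. Seymour, The matroids with the max-flow min-cut property, *J. Combin. Theory Ser. B* **23** (1977), 189-222.

[15] J. Wang, A new infinite family of minimally nonideal matrices, *J. Combin. Theory Ser. A* **118** (2011), 365-372.
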